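\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\rev}{rev}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of the Revenue Guarantees for\\ Matching Affinity Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching Affinity Clustering builds a balanced hierarchy in parallel by repeatedly merging clusters along a heavy matching. Hajiaghayi and Knittel, who introduced it, showed that it approximates Moseley and Wang's \emph{revenue} within $1/3-\epsilon$ when the number of points is a power of two, and within $1/9-\epsilon$ in general.

We give a short proof of their theorem, with the same round and space bounds. The first ratio follows by contracting one matching and applying induction. The second follows from the single step in which four clusters become two. Neither argument needs merge costs or an approximation guarantee for $k$-sized matching. The proof also yields a deterministic variant that runs in $O(\log n)$ rounds.
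\end{abstract}

\section{Introduction}

A hierarchical clustering arranges $n$ data points as the leaves of a binary tree, with the aim that similar points meet far below the root. On large inputs, one would like to perform many merges at once. Matching Affinity Clustering \citep{HK} does so by pairing up all current clusters along an approximately maximum matching. A preliminary partial matching makes the number of clusters a power of two.

The original revenue analysis has three main parts.
\begin{enumerate}
\item \textbf{Cost accounting.} Dasgupta's cost is split into merge costs. These are compared with revenue on every level, summed, and converted back to revenue.
\item \textbf{Padding.} For general $n$, duplicate vertices are added, and their effect is followed through the estimates for all levels.
\item \textbf{The partial matching.} The first step needs its own cost estimate, together with a separate approximation theorem for $k$-sized matching.
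\end{enumerate}
We show that all three can be dropped.

\subsection{Related Work}

\citet{MW} defined revenue as the complement of the cost function of \citet{Das}. They showed that Average Linkage earns at least $(n-2)/3$ times the total weight, as does a random tree in expectation, and that no tree earns more than $n-2$ times the total weight. We use the same benchmark. The proof of \citet{HK} adapts their cost accounting, and it is the only earlier proof of Theorem~\ref{thm:main} that we know. From it we keep two observations: cluster sizes on a level differ by at most a factor of two, and a maximum matching is at least as heavy as an average one.

\citet{Jow} reproved the Average Linkage bound through local optimality, by induction on the two subtrees of the root. Our induction removes the bottom level instead. \citet{Bisect} and \citet{AAV} obtained the ratios $0.4246$ and $0.585$ with sequential algorithms based on Max-Uncut Bisection. We borrow from them the idea of measuring a tree by the weight that its top split leaves uncut.

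\subsection{Our contributions}

We give a new proof of the main theorem of \citet{HK}, their Theorem~1. Here $W$ is the largest edge weight and $0<\epsilon<1$.

\begin{theorem}[Hajiaghayi and Knittel]\label{thm:main}
On similarity weights, Matching Affinity Clustering uses $\widetilde O(n)$ space per machine, and with high probability its revenue is at least:
\begin{itemize}
\item $(1/3-\epsilon)\,\OPT$ if $n=2^N$, after $O(\log n\,\log\log n\cdot(1/\epsilon)^{O(1/\epsilon)})$ rounds;
\item $(1/9-\epsilon)\,\OPT$ for any $n$, after $O(\log(nW)\log\log n\cdot(1/\epsilon)^{O(1/\epsilon)})$ rounds.
\end{itemize}
\end{theorem}

The \textbf{proof} consists of the three lemmas in Section~\ref{sec:rev}, which are proved in Appendix~\ref{app:rev}. It gives the slightly better constant $4/35$ in place of $1/9$.

Like the original proof, ours takes the algorithm's approximate matching subroutine as given. However, it uses so little about that subroutine that an elementary \textbf{deterministic} rule can replace it. Section~\ref{sec:det} obtains all the bounds of Theorem~\ref{thm:main} in this way, with no outside result.

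\section{Background}

\subsection{Preliminaries}

The input is a graph $G$ on a set $V$ of $n\ge2$ vertices, with weights $w(u,v)\in\{0,\dots,W\}$. Missing edges have weight zero. We write $w(A)$ for the total weight inside a vertex set $A$, $w(A,B)$ for the total weight between disjoint sets, and $w(M)$ for the weight of a matching. The \emph{(average) linkage} of two clusters is
\[
\ell(A,B)=\frac{w(A,B)}{|A|\,|B|}.
\]
The linkage of a matching of clusters is the sum of the linkages of its pairs. For $0<\alpha\le1$, a matching is \emph{$\alpha$-approximate} if its linkage is at least $\alpha$ times that of every matching on the same clusters.

\subsection{Optimization function}

\begin{definition}[\citealp{MW}]
Let $T$ be a binary tree with leaf set $V$. Let $r(u,v)$ count the vertices outside the smallest cluster of $T$ containing $u$ and $v$. The \textbf{revenue} of $T$ is
\[
\rev_G(T)=\sum_{\{u,v\}\subseteq V}w(u,v)\,r(u,v),
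\]
and $\OPT$ is its maximum over all $T$.
\end{definition}

Two bounds are immediate. If the root of $T$ splits $V$ into $L$ and $R$, then
\begin{equation}\label{eq:basic}
\OPT\le(n-2)\,w(V)
\qquad\text{and}\qquad
\rev_G(T)\ge|R|\,w(L)+|L|\,w(R).
\end{equation}

\subsection{The massively parallel (MPC) model}

Machines compute locally and exchange messages in synchronous rounds. In a round, each may send and receive as much as fits in its memory. Space is counted in words, each large enough for a vertex name or a sum of weights. ``With high probability'' (whp) means with probability at least $1-n^{-c}$ for a constant $c$ of our choice.

\section{Bounds on clustering by repeated matchings}

\subsection{Matching Affinity Clustering}

We recall the algorithm from Section~4.1 and Definition~6 of \citet{HK}. It is built on a subroutine \textsc{Match}, which whp returns a $(1-\epsilon)$-approximate maximum weight matching, using $O(\log\log n\cdot(1/\epsilon)^{O(1/\epsilon)})$ rounds and $\widetilde O(n)$ space per machine. Weights are nonnegative, so leftover vertices can be paired arbitrarily at no loss.

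Let $2^{N-1}<n\le2^N$, and start from singleton clusters.
\begin{enumerate}
\item \textbf{First step.} Merge along a matching with exactly $n-2^{N-1}$ edges. If $n=2^N$, this is a perfect matching found by \textsc{Match}. Otherwise it is found by a binary search over $\{1,\dots,nW\}$, each probe of which calls \textsc{Match} on at most $2n$ vertices.
\item \textbf{Later steps.} While more than one cluster remains, run \textsc{Match} on the clusters with weights $\ell$, and merge along the resulting perfect matching.
\end{enumerate}
The weight of the matching found by the binary search will play no role, so it may be extended or trimmed arbitrarily to the required size. The only exception is $n=3$. There the first step is solved exactly by comparing three weights, and the resulting tree is optimal.

Call the $2^{N-1}$ clusters present after the first step \emph{blocks}. A block has one or two vertices, and all clusters on a later level contain equally many blocks. Hence \emph{cluster sizes on a level are within a factor of two of each other}.

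The pseudocode of \citet{HK} updates linkages by a shortcut that is exact when clusters have equal sizes. Appendix~\ref{app:dup} shows that the theorem also holds if the shortcut is applied to unequal clusters.

\subsection{Revenue approximation}\label{sec:rev}

Let $T$ be the tree that the algorithm builds. When $n=2^N$, contracting the first matching leaves a run of the same algorithm on half as many vertices. Induction then gives the first ratio.

\begin{lemma}\label{lem:power}
Let $n=2^N$. Suppose that in every step, the chosen matching has at least $\alpha$ times the mean linkage of all perfect matchings of the current clusters. Then
\[
\rev_G(T)\ge\frac{\alpha}{3}(n-2)\,w(V).
\]
\end{lemma}

For general $n$, we look only at the last four clusters. They have three perfect matchings, and the two that the algorithm rejects account for all the weight cut at the root.

\begin{lemma}\label{lem:four}
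Let $n\ge4$. If the matching chosen on the last four clusters is $\alpha$-approximate, then
\[
\rev_G(T)\ge\frac{4\alpha}{35}\,n\,w(V).
\]
\end{lemma}

It remains to bound the work between matchings.

\begin{lemma}\label{lem:mpc}
Apart from its calls to \textsc{Match}, merging along a matching and computing the new linkages takes $O(1)$ rounds and $O(n)$ space per machine.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $n\ge4$. Outside the binary search there are at most $N$ calls to \textsc{Match}. Add isolated vertices so that each call has $n$ vertices. By a union bound, whp all these calls return $(1-\epsilon)$-approximate matchings. Lemmas~\ref{lem:power} and~\ref{lem:four} with $\alpha=1-\epsilon$, together with \eqref{eq:basic}, give the ratios
\[
\frac{1-\epsilon}{3}\ge\frac13-\epsilon
\qquad\text{and}\qquad
\frac{4(1-\epsilon)}{35}\ge\frac19-\epsilon.
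\]
The total number of calls is $N$ if $n=2^N$, and $O(N+\log(nW))=O(\log(nW))$ otherwise. With Lemma~\ref{lem:mpc}, this gives the round and space bounds.
\end{proof}

\subsection{Fewer rounds without a matching subroutine}\label{sec:det}

\citet{HK} attribute \textsc{Match} to \citet{GGKMR}. Corollary~1.3 of that paper has the required round bound but is stated for unweighted graphs. \citet{GKMS} treat weighted graphs, with a different dependence on $\epsilon$. It is therefore useful that the same clustering guarantees can be reached without \textsc{Match}.

Suppose there are $m=2^j$ clusters. Label them by $\{0,1\}^j$, and for each $z\ne0$ let $M_z$ pair $x$ with $x\oplus z$. This is a standard partition of all pairs into $m-1$ perfect matchings.

\begin{theorem}\label{thm:det}
Let $n\ge4$. Replace the binary search by an arbitrary matching of the required size, and every other call to \textsc{Match} by the $M_z$ of largest linkage. The resulting algorithm is deterministic and uses $O(\log n)$ rounds and $O(n)$ space per machine. Its revenue is at least $\frac13\OPT$ if $n=2^N$, and at least $\frac4{35}\OPT$ in general.
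\end{theorem}

\section{Conclusion}

The two revenue guarantees of Matching Affinity Clustering have separate, elementary causes. The ratio $1/3$ needs only matchings that are as good as average. The ratio $1/9$ needs only balance and one good choice among three pairings. Since the second argument does not use the quality of any lower level, it leaves open the exact ratio for general $n$.

\appendix

\section{Revenue approximation}\label{app:rev}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
We use induction on $N$. For $n=2$ both sides are zero. Let $n\ge4$, and let $M$ be the first matching. Each pair of vertices lies in a $1/(n-1)$ fraction of all perfect matchings, so $(n-1)\,w(M)\ge\alpha\,w(V)$.

Contract the pairs of $M$, adding the weights of parallel edges. This gives a graph $G'$ with $n/2$ vertices and total weight $w(V)-w(M)$, and a tree $T'$ on it. All later linkages are multiplied by $4$, so the hypothesis holds for $T'$. Each vertex of $G'$ stands for two vertices of $G$. Therefore
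\begin{align*}
\rev_G(T)&=(n-2)\,w(M)+2\rev_{G'}(T')\\
&\ge(n-2)\,w(M)+\tfrac{\alpha}{3}(n-4)\bigl(w(V)-w(M)\bigr)&&\text{(induction)}\\
&\ge\tfrac23(n-1)\,w(M)+\tfrac{\alpha}{3}(n-4)\,w(V)&&(\alpha\le1)\\
&\ge\tfrac{\alpha}{3}(n-2)\,w(V).&&\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
Let the four clusters $A,B,C,D$ have sizes $a,b,c,d$, and let them merge into $L=A\cup B$ and $R=C\cup D$. Put
\[
s=\ell(A,B)+\ell(C,D),\qquad K=\max(ac,bd)+\max(ad,bc).
\]
Each of the two rejected matchings has linkage at most $s/\alpha$, so
\[
w(L,R)=\bigl[ac\,\ell(A,C)+bd\,\ell(B,D)\bigr]+\bigl[ad\,\ell(A,D)+bc\,\ell(B,C)\bigr]\le Ks/\alpha.
\]
Since $s\le w(L)/(ab)+w(R)/(cd)$, we obtain
\begin{equation}\label{eq:four}
\alpha\,w(V)\le\Bigl(1+\frac K{ab}\Bigr)w(L)+\Bigl(1+\frac K{cd}\Bigr)w(R).
\end{equation}

Now use that the four sizes are within a factor of two. Each of $ac,bd,ad,bc$ is at most $2ab$, so $K\le4ab$. Moreover, $K$ is one of $a|R|$, $b|R|$, $c|L|$, $d|L|$, and each of the four clusters holds between $1/3$ and $2/3$ of its parent. Thus $K\le\frac23|L||R|$ and $ab\ge\frac29|L|^2$. With $t=|R|/|L|\ge\frac12$, these bounds give $K/(ab)\le\min(4,3t)$, and so
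\[
\frac n{|R|}\Bigl(1+\frac K{ab}\Bigr)\le\Bigl(1+\frac1t\Bigr)\bigl(1+\min(4,3t)\bigr)\le\frac{35}4.
\]
To check the last inequality, note that the middle expression decreases for $t\ge\frac43$. On $[\frac12,\frac43]$ it is the convex function $4+3t+1/t$, whose endpoint values are $\frac{15}2$ and $\frac{35}4$.

The same bound holds with $L$ and $R$ exchanged. Multiplying \eqref{eq:four} by $n$ and using \eqref{eq:basic},
\[
\alpha\,n\,w(V)\le\tfrac{35}4\bigl(|R|\,w(L)+|L|\,w(R)\bigr)\le\tfrac{35}4\rev_G(T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mpc}]
Each cluster $A$ has a machine that stores the row $(w(A,B))_B$ and all cluster sizes. These determine its linkages. One machine collects the matching, brings it to the required size, and tells each cluster its partner. Each cluster announces its partner to all the others. In each matched pair, one machine sends its row to the other, which adds the two rows. Every remaining machine then adds the entries, and the sizes, of matched clusters. No machine stores, sends or receives more than $O(n)$ words.
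\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Variants of the algorithm}

\subsection{Deterministic matchings}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The best $M_z$ has at least a $1/(m-1)$ fraction of the total linkage, which is the mean over all perfect matchings. For $m=4$, the $M_z$ are all three perfect matchings. So Lemmas~\ref{lem:power} and~\ref{lem:four} apply with $\alpha=1$.

To find the best $z$, machine $x$ sends $\ell(x,x\oplus z)$ to machine $z$ for every $z\ne0$. Machine $z$ adds what it receives, and one machine compares the sums. With Lemma~\ref{lem:mpc}, each of the $N$ steps takes $O(1)$ rounds and $O(n)$ space per machine.
\end{proof}

\subsection{Linkages computed with duplicate vertices}\label{app:dup}

In the padded description of the algorithm \citep[Algorithm~2 and Figure~2]{HK}, each vertex left unmatched in the first step is paired with a duplicate. The score between two new clusters is then the plain mean of the four scores between their children. For $n=2^N$ this score equals $\ell$, but otherwise it may differ. The next proposition replaces Lemma~\ref{lem:four} for this rule, and the rest of the proof of Theorem~\ref{thm:main} is unchanged. Sizes and revenue count input vertices only.

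\begin{proposition}
Let $n\ge5$, and suppose that every matching after the first is $\alpha$-approximate for these scores. Then $\rev_G(T)\ge\frac\alpha9(n-2)\,w(V)$, whether the duplicates are isolated or inherit the weights of their originals.
\end{proposition}

\begin{proof}
Let $L,R$ be the root split. By balance, $|L|,|R|\ge n/3$.

If duplicates are isolated, scores on a level are proportional to $w(A,B)$. The matching on four clusters then takes at least an $\alpha/3$ fraction of the weight between them. Hence $w(L)+w(R)\ge\alpha\,w(V)/3$, and \eqref{eq:basic} finishes this case.

Suppose duplicates inherit weights. Up to a factor depending only on the level, the score of $A,B$ is the sum of $\ell(P,Q)$ over blocks $P\subseteq A$ and $Q\subseteq B$. Let $S_j$ be the sum of $\ell(P,Q)$ over pairs of blocks whose least common ancestor has depth $j$, where the root has depth $0$. For $1\le j\le N-2$, the step that creates depth $j$ starts with $2^j$ clusters in each of $L$ and $R$. Comparison with a random perfect matching between the two sides gives
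\[
S_j\ge\alpha\,2^{-j}S_0.
\]

Let $q=2^{N-1}\ge4$. Let $\sigma$ be the largest value of $|P||Q|$ over blocks $P\subseteq L$ and $Q\subseteq R$. Since $n>q$, we have $\sigma\in\{2,4\}$. Set
\[
r_1=\max\bigl(n+2-q,\ \tfrac q2+1\bigr),\qquad
r_j=n+2-2^{1-j}q\quad(j\ge2),\qquad
c_j=9r_j-(n-2)\ge0.
\]
Consider blocks $P,Q$ that meet at depth $j\ge1$, with $r$ vertices outside their smallest common cluster. Write $4|P||Q|/\sigma=2^p$. Thus $p$ counts the two-vertex blocks among $P,Q$, plus one if $\sigma=2$. The common cluster has $2^{-j}q$ blocks, and hence at most $2^{1-j}q-2+p$ vertices. The opposite side of the root has at least $q/2$ vertices, and at least $q/2+1$ if $\sigma=4$. Therefore $r+p\ge r_j$.

Put $u=9r-(n-2)$. Since $r\ge n/3$, we have $u\ge9$, and so $2^pu\ge u+9p\ge c_j$. This gives $w(P,Q)\,u\ge\frac\sigma4c_j\,\ell(P,Q)$. We sum over all such $P,Q$. Pairs of vertices inside a block contribute nonnegatively, and $w(L,R)\le\sigma S_0$, so
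\begin{align*}
9\rev_G(T)-\alpha(n-2)\,w(V)
&\ge\frac\sigma4\sum_{j=1}^{N-2}c_jS_j-\alpha(n-2)\,\sigma S_0\\
&\ge\frac{\alpha\sigma S_0}4\Bigl[\sum_{j=1}^{N-2}2^{-j}c_j-4(n-2)\Bigr].
\end{align*}
Let $e=n+1-3q/2$. Using $\sum_j2^{-j}=1-2/q$ and $\sum_j4^{-j}=(1-4/q^2)/3$, the bracket equals
\[
4e\Bigl(1-\frac4q\Bigr)+\frac92\max(0,-e).
\]
This is nonnegative because $0\le1-4/q\le1$.
\end{proof}

\end{document}
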